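# Learning-rate-free Momentum SGD Converges without a Boundedness Assumption: Sharp Thresholds in Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Xiao, Liu and Toh proved that learning-rate-free momentum SGD with reshuffling accumulates only at stationary points, provided that its iterates are bounded. The learning rate of such a method grows with the distance travelled, so stability results for small stepsizes do not supply this hypothesis. We remove it for finite sums of coercive semialgebraic functions, and for a larger class that contains ReLU networks with weight decay. Suppose that subgradients are $O(\|x\|^\nu)$ with $\nu\ge1$, and that the normalization includes the current direction. With scaling parameter $\rho$ and momentum parameter $\beta$, convergence holds from every initial point if $\rho^2\nu(1+\beta)<1-\beta$, and it can fail under the reverse strict inequality. For DoG and DoWG we obtain necessary and sufficient conditions on $\rho$. The main tool is a logarithmic version of Euler's identity, valid for any finite family of globally subanalytic functions.

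## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^n}\ f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{UOP}$$

whose components are locally Lipschitz and need not be convex, smooth or Clarke regular. The standard example is the training of a ReLU network.

Learning-rate-free methods compute their stepsizes from the trajectory. DoG [9] and its weighted version DoWG [12] use the distance

$$r_k:=\max\Big\{r_\epsilon,\ \max_{j\le k}\|x_j-x_0\|\Big\},\tag{1.1}$$

where $r_\epsilon>0$ starts the motion. Both were first analyzed for convex problems. Building on the differential inclusion approach [1, 2, 6, 17], Hu, Xiao, Liu and Toh [8] treated nonsmooth nonconvex problems through the framework

$$\left\{\begin{aligned}&g_k\in\mathcal D_{f_{i_k}}(x_k),\qquad m_{k+1}=\beta m_k+(1-\beta)g_k,\\&\eta_k=\frac{\mu_k}{\sqrt{\varepsilon_0+\sum_{j=1}^{k+\iota}\tau_j\|m_j\|^2}},\qquad x_{k+1}=x_k-\eta_km_{k+1}.\end{aligned}\right.\tag{LFSGD}$$

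Here $\mathcal D_{f_i}$ is a conservative field for $f_i$, $\beta\in[0,1)$ and $\varepsilon_0>0$. We have added the index $\iota\in\{0,1\}$. The scheme in [8] has $\iota=0$, and its method LFM takes $\mu_k=\rho r_k$ and $\tau_k=1$. DoG and DoWG include the current direction in the denominator, which is $\iota=1$.

The main result of [8], Theorem 3.3 there, says that if $\{x_k\}$ is bounded, then its cluster points are stationary and $\{f(x_k)\}$ converges. Table 1 lists the closest results on boundedness. The nonconvex ones need stepsizes below an unspecified threshold that depends on the objective and on the initial set.

| Result | Objective | Stepsizes | Bounded iterates |
|---|---|---|---|
| [8, Theorem 3.3] | Path-differentiable | (LFSGD) | Assumed |
| [8, Section 3.3] | Coercive, definable, full subgradients | $\sup_k\mu_k$ small | Proved |
| Josz and Lai [10] | Coercive, definable | Small and constant | Proved |
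| Xiao, Hu and Toh [21] | Coercive, finitely many critical values | Small | Proved |
| Cai, Lai and Li [3] | Robust signal recovery | $\alpha/(k+1)$, $\alpha$ small | Proved |
| T-DoG [9] | Convex | Damped DoG | With high probability |
| This paper | Coercive subanalytic components | (LFSGD), explicit range of $\rho$ | Proved for every run |

*Table 1: Results on boundedness of the iterates.*

**Motivations.** When $\mu_k=\rho r_k$, every excursion enlarges the later learning rates. An upper bound on $\mu_k$ is then an upper bound on the iterates, which is the statement to be proved. We ask for which $\rho$ and $\beta$ this feedback is stable.

**Contributions.** Theorem 3.4 replaces the boundedness hypothesis of [8] by a condition on the components at infinity and an explicit inequality for $\rho$ and $\beta$. It places no restriction on $x_0$, $m_0$, $\varepsilon_0$, $r_\epsilon$ or the permutations. Theorem 3.14 gives matching divergent examples. For subgradients of growth order $\nu$, the results read as follows.

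- For $\nu\ge1$, DoG converges on the whole class if and only if $\rho^2\nu\le1$.
- For $\nu\ge0$, DoWG does so if and only if $\rho^2(\nu+1)\le1$.
- With momentum, $\iota=1$ and $\nu\ge1$, the threshold is $\rho^2\nu=(1-\beta)/(1+\beta)$.
- For LFM, where $\iota=0$, the same threshold holds at $\nu=1$, while no $\rho>0$ suffices for $\nu>1$.

The proof constructs a function $U$ that grows like $\frac12\|x\|^2\log\|x\|$ and satisfies $\langle\nabla U,\nabla\varphi\rangle=\varphi\log|\varphi|+O(|\varphi|)$ for finitely many prescribed subanalytic functions $\varphi$.

Several ingredients come from earlier work. Extending tangent vector fields stratum by stratum with the help of a preparation theorem is the method of Lipschitz stratification, due to Mostowski [15] and Parusiński [16]. Lai and Song [13] and Chzhen and Schechtman [4] use projections onto such strata to study subgradient sequences in bounded sets. The near-additivity of $u\log|u|$ is familiar from Kalton and Peck [11]. The logarithmic bound on normalized squared gradients is standard for AdaGrad [19].

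**Organization.** Section 2 collects the tools. Section 3 states and proves the main result and shows that it is sharp. Section 4 applies it to specific methods and to neural networks, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic notations

Norms are Euclidean, $t_+=\max\{t,0\}$ and $\log^+t=(\log t)_+$. The positive constants $c$ and $C$ may change from line to line. For a vector or scalar $u$, put

$$\Omega(u)=u\log\|u\|,\qquad \omega(u)=\tfrac14\|u\|^2(2\log\|u\|-1),$$

both with value $0$ at $u=0$. Then $\omega$ is $C^1$ and $\nabla\omega=\Omega$. Since $t|\log t|\le1$ on $[0,1]$,

$$\|\Omega(u)-u\log\ell\|\le T(1+\log T)\,\ell\qquad\text{if }\ell>0,\ T\ge1,\ \|u\|\le T\ell.\tag{2.1}$$

Taking $\ell=\|u\|+\|v\|$ gives

$$\|\Omega(u+v)-\Omega(u)-\Omega(v)\|\le3(\|u\|+\|v\|).\tag{2.2}$$

### 2.2 Nonsmooth analysis and conservative field

A *conservative field* for a locally Lipschitz function $\varphi$ is a locally bounded, graph-closed map $\mathcal E:\mathbb R^n\rightrightarrows\mathbb R^n$ with nonempty values that obeys the chain rule. That is, along every absolutely continuous curve and for almost every $t$, we have $\frac{d}{dt}\varphi(x(t))=\langle d,\dot x(t)\rangle$ for all $d\in\mathcal E(x(t))$. Conservativity is preserved by sums, convex hulls and backpropagation [2]. As in [8], we set $\mathcal D_f=\operatorname{conv}\big(\frac1N\sum_i\mathcal D_{f_i}\big)$.

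**Proposition 2.1** ([2, Theorems 4 and 5]). *Let $\varphi$ and its conservative field $\mathcal E$ be definable in an o-minimal structure. Then $\{\varphi(x):0\in\operatorname{conv}\mathcal E(x)\}$ is finite. Moreover, $\mathbb R^n$ has a finite partition into definable $C^1$ manifolds, on each of which $\varphi$ is $C^1$, such that $\langle d,w\rangle=\mathrm d\varphi(x)w$ for all $d\in\mathcal E(x)$ and all $w$ tangent at $x$ to the manifold containing $x$.*

### 2.3 Subanalytic sets and functions

"Subanalytic" always means globally subanalytic. These sets form an o-minimal structure that contains the semialgebraic sets. We use the following standard facts [7].

- Finitely many subanalytic sets and functions admit a compatible finite decomposition into analytic cells, on which the functions are analytic.
- The frontier of a nonempty subanalytic set has smaller dimension than the set.
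- A subanalytic function of $t\to\infty$ is eventually zero or asymptotic to a multiple of a power of $t$.

A *$p$-sheet* is, up to a permutation of coordinates, the graph of an analytic subanalytic map $\xi:O\to\mathbb R^{n-p}$ with $O\subset\mathbb R^p$ open and $D\xi$ bounded. A $0$-sheet is a point. Outside a subset of smaller dimension, every $p$-dimensional subanalytic set is a finite union of $p$-sheets. To see this, split its regular part according to the largest Plücker coordinate of the tangent space, and take a cell decomposition with the corresponding $p$ coordinates first.

**Proposition 2.2** (Preparation theorem [14], as stated in [5, Theorem 2.4]). *Let $H$ be a finite family of subanalytic functions on a subanalytic set $Z\subset\mathbb R^p\times\mathbb R$. Then $Z$ has a finite partition, compatible with any finitely many given subanalytic subsets, into graphs $\{t=\zeta(y)\}$ and bands $\{\zeta_-(y)<t<\zeta_+(y)\}$ over subanalytic bases. The walls $\zeta_\pm$ may be infinite. Each band has a center $\zeta(y)$, whose graph is disjoint from the band, such that on the band every $\varphi\in H$ has the form*

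$$\varphi(y,t)=A_0(y)|t-\zeta(y)|^{e_0}\,V(\psi_1,\dots,\psi_J),\qquad\psi_j=A_j(y)|t-\zeta(y)|^{e_j}.\tag{2.3}$$

*All functions of $y$ here are subanalytic, the $e_j$ are rational, and the $\psi_j$ are bounded. The function $V$ is analytic and nonzero near the closure of the range of $(\psi_1,\dots,\psi_J)$.*

**Lemma 2.3.** *Let $\varphi$ be subanalytic on an open set $O\subset\mathbb R^p$, $p\ge1$. There is a nonempty closed subanalytic set $Z$ of dimension less than $p$ such that, on $O\setminus Z$, the function $\varphi$ is analytic and $\|\nabla\varphi\|\le C|\varphi|/\operatorname{dist}(\cdot,Z)$.*

*Proof.* Differentiating (2.3) gives $|\partial_t\varphi|\le C|\varphi|/|t-\zeta(y)|$ on each band. Apply this with each coordinate in the role of $t$. Let $Z$ contain the closures of all graph cells, of all graphs of centers, and of the set where $\varphi$ is not analytic. ∎

### 2.4 Differential inclusion

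**Proposition 2.4** ([1, Theorem 3.6 and Proposition 3.27], with [2]). *Suppose that $\{f(x):0\in\mathcal D_f(x)\}$ has empty interior. Let $y_{j+1}=y_j-\alpha_jd_j+\xi_j$ be a bounded sequence. Assume that $0<\alpha_j\to0$, that $\sum\alpha_j=\infty$, that $\sum\xi_j$ converges, and that $\operatorname{dist}((y_j,d_j),\operatorname{graph}\mathcal D_f)\to0$. Then every cluster point $y$ satisfies $0\in\mathcal D_f(y)$, and $\{f(y_j)\}$ converges.*

In the terms of [1], the interpolated sequence is a bounded perturbed solution of $\dot x\in-\mathcal D_f(x)$, and $f$ is a Lyapunov function.

## 3 Convergence Analysis

Section 3.1 states the main result. Section 3.2 builds the function $U$, Section 3.3 gives the proof, and Section 3.4 treats sharpness.

### 3.1 Basic assumptions and main result

**Assumption 3.1.**

1. Each $f_i$ is locally Lipschitz and has the conservative field $\mathcal D_{f_i}$.
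2. The set $\{f(x):0\in\mathcal D_f(x)\}$ has empty interior.

**Assumption 3.2.** There are $\nu\ge0$, $q\in(0,\nu+1]$, and finitely many locally Lipschitz subanalytic functions $\varphi_j$ with subanalytic conservative fields $\mathcal E_j$, such that the following hold as $\|x\|\to\infty$, uniformly in $i$ and $g\in\mathcal D_{f_i}(x)$.

1. $\|g\|=O(\|x\|^\nu)$.
2. $\varphi_j(x)\ge c\|x\|^q$ for all $j$, and $\operatorname{dist}\big(g,\operatorname{conv}\bigcup_j\mathcal E_j(x)\big)=o(\|x\|^{q-1})$.

Assumption 3.1 is taken from [8]. Both assumptions hold, for some $\nu$ and $q$, whenever the $f_i$ are coercive and subanalytic with subanalytic conservative fields: take $\varphi_j=f_j$. The more general form allows the cross-entropy loss.

**Assumption 3.3.**

1. Each index in $\{1,\dots,N\}$ occurs once in each epoch $\{i_k:jN\le k<(j+1)N\}$.
2. The sequences $\{\mu_k\}$ and $\{\tau_k\}$ are positive and nondecreasing, $\tau_k\ge1$, and $\{\tau_k\}$ is bounded if $\{x_k\}$ is.
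3. There are $\rho>0$ and $C_\mu\ge0$ with $\mu_k\le\rho\max_{j\le k}\|x_j\|+C_\mu$ for all $k$.

The condition $\tau_k\ge1$ is a normalization, obtained by rescaling $\varepsilon_0$, $\tau_k$ and $\mu_k$. The constant $C_\mu$ is arbitrary, so $\mu_k=\rho r_k$ is allowed. Define

$$\kappa=\rho^2\,\frac{1+\beta}{1-\beta},\qquad\Theta=\max_{\nu\le\gamma\le2\nu+1-q}\gamma(1+\nu-\gamma).\tag{3.1}$$

We always have $\nu\le\Theta\le(1+\nu)^2/4$. If $\nu\ge1$ or $q=\nu+1$, then $\Theta=\nu$.

**Theorem 3.4.** *Let $\{x_k\}$ be generated by (LFSGD) under Assumptions 3.1–3.3. Suppose that one of the following holds:*

- *(a) $\kappa\Theta<1$, and either $\iota=1$ or $\nu=0$;*
- *(b) $\iota=0$, $\nu\le1$ and $\kappa<1$;*
- *(c) $\iota=1$, $\beta=0$, $\nu\ge1$ and $\rho^2\nu=1$.*

*Then $\{x_k\}$ is bounded, every cluster point $x$ satisfies $0\in\mathcal D_f(x)$, and $\{f(x_k)\}$ converges.*

### 3.2 A logarithmic Euler identity

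For a positive homogeneous function $\varphi$ of positive degree, Euler's identity gives $\langle x,\nabla\varphi(x)\rangle>0$. Thus $\frac12\|x\|^2$ is a common Lyapunov function for all such functions. Coercivity alone does not give this sign, so we construct a substitute.

**Definition 3.5.** A *marking* of a subanalytic set $X$ consists of a finite partition into subanalytic analytic manifolds, called pieces, and a finite family $H$ of subanalytic functions on $X$ that are analytic on each piece. With $T_x$ the tangent space at $x$ of the piece containing $x$, put

$$\mathcal A_K(x)=\big\{w\in T_x:\ |\mathrm d\varphi(x)w-\Omega(\varphi(x))|\le K|\varphi(x)|\ \text{ for all }\varphi\in H\big\}.\tag{3.2}$$

The set $\mathcal A_K(x)$ is convex. It can only shrink when the partition is refined or $H$ is enlarged.

**Theorem 3.6.** *For every marking of a nonempty closed subanalytic set $X\subset\mathbb R^n$, there are $U\in C^1(\mathbb R^n)$ and $K>0$ such that*

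$$\operatorname{dist}\big(\nabla U(x)-\Omega(x-y),\ \mathcal A_K(y)\big)\le K\|x-y\|\qquad\text{for all }x\in\mathbb R^n,\ y\in X.\tag{3.3}$$

We first show how to carry the vectors in (3.2) from one set to another.

**Lemma 3.7.** *Let $S,Y\subset\mathbb R^n$ be subanalytic, with $S$ marked. Then $Y$ has a marking with the following property. For every $K$ there is $K'$ such that*

$$\operatorname{dist}\big(w+\Omega(s-y),\ \mathcal A_{K'}(s)\big)\le K'\|s-y\|\qquad\text{for all }y\in Y,\ s\in S,\ w\in\mathcal A_K(y).$$

*Proof.* We begin with a lifting statement. Let $Z\subset Y\times\mathbb R^l$ be marked. We claim that $Y$ can be marked so that, at every $(y,t)\in Z$, each $w\in\mathcal A_K(y)$ extends to some $(w,w')\in\mathcal A_{K'}(y,t)$, with $K'$ independent of $y$, $t$ and $w$. By removing one coordinate at a time, we may assume $l=1$.

Apply Proposition 2.2 to the marking of $Z$. Mark $Y$ by all coefficients $A_j$ in (2.3) and, for the graph cells, by the functions $\varphi(y,\zeta(y))$. Extend each of these by zero outside its base. Choose the pieces of $Y$ compatible with the bases, and so that these functions and all $\zeta,\zeta_\pm$ are analytic on them. The part of a cell above a piece of $Y$ is then a submanifold of a piece of $Z$.

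On a graph cell, $w'=\mathrm d\zeta(y)w$ works. On a band, take

$$w'=\mathrm d\zeta(y)w+\Omega(t-\zeta(y)).$$

Consider a monomial $\psi=A_j|t-\zeta|^{e_j}$, $j\ge0$. If $A_j(y)\ne0$, its derivative along $(w,w')$ is

$$\psi\big(\log|A_j|+O(K)+e_j\log|t-\zeta|\big)=\Omega(\psi)+O(K|\psi|).$$

If $A_j(y)=0$, then $\mathrm dA_j(y)w=0$ by (3.2), and the final expression is again correct. Hence the bounded monomials $\psi_1,\dots,\psi_J$ have derivatives $O(1+K)$, and so does $V$. Since $|V|$ is bounded above and away from zero, the derivative of $\varphi$ is $\Omega(\varphi)+O((1+K)|\varphi|)$. This proves the claim.

Now take $Z=Y\times S$, with products of pieces as its pieces. Mark it by the marked functions of $S$ and by the coordinates of $s-y$. The lift satisfies $w'\in\mathcal A_{K'}(s)$ and $w_i'-w_i=\Omega(s_i-y_i)+O(|s_i-y_i|)$ for each coordinate $i$. By (2.1), $w'-w=\Omega(s-y)+O(\|s-y\|)$. ∎

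*Proof of Theorem 3.6.* Let $p=\dim X$, and let $J$ be the least number of $p$-sheets that cover $X$ outside a set of smaller dimension. We use lexicographic induction on $(p,J)$. If $X=\{y\}$, take $U=\omega(\cdot-y)$ and $K$ large.

*Step 1: removing a sheet.* If $p=0$, let $S$ be one point of $X$. The geometric statements in this step are then trivial. If $p>0$, intersect one of the $J$ sheets with $X$ and delete a nonempty set of dimension less than $p$. We can do this so that the remainder $S=\operatorname{graph}(\xi|_O)$ is a sheet, is open in $X$, and has each of its connected components inside one piece. Then $Y=X\setminus S$ is nonempty and closed, and it precedes $X$ in the induction. Put $h=\operatorname{dist}(\cdot,Y)$.

Let $P_s$ be the orthogonal projector onto $T_sS$, and let $Q_s=I-P_s$. Mark $S$, as a single piece, by the family $H_S$ consisting of $H|_S$ and the entries of $P_s$. By Lemma 2.3 and a further deletion, the members of $H_S$ and the entries of $D\xi$, viewed as functions on $O$, satisfy

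$$\|\nabla\varphi(a)\|\le C|\varphi(a)|/\operatorname{dist}(a,\mathbb R^p\setminus O).$$

Let $s=(a,\xi(a))$. A shortest segment from $a$ to $\mathbb R^p\setminus O$ lifts to a curve of comparable length that ends in $\operatorname{cl}S\setminus S\subset Y$. Thus $h(s)\le C\operatorname{dist}(a,\mathbb R^p\setminus O)$, and

$$|\mathrm d\varphi(s)e|\le C|\varphi(s)|\,\|e\|/h(s)\qquad(\varphi\in H_S,\ e\in T_sS).\tag{3.4}$$

After dilation by $1/h(s)$, the part of $S$ in a ball of fixed radius about $s$ is a single graph with uniformly bounded first and second derivatives. So there is $c_0\in(0,\frac14)$ with two properties.

- On $\mathcal T=\{x:\operatorname{dist}(x,S)<c_0h(x)\}$, the nearest-point map $\pi$ onto $S$ is single-valued and $C^1$, and $\|D\pi\|\le2$. This is the tubular neighborhood theorem.
- Points $s,s'\in S$ with $\|s-s'\|\le c_0h(s)$ are joined in $S$ by a smooth path of length $O(\|s-s'\|)$, along which $h$ is comparable to $h(s)$.

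*Step 2: two estimates.* Mark $Y$ by a common refinement of the marking from Lemma 3.7 and the marking inherited from $X$. Let $U_0$ be given by the induction hypothesis. From now on, $\mathcal A$ stands for $\mathcal A_K$ with a constant that may increase finitely many times. All constants are independent of the points involved.

Call a vector $v$ *compatible at $x$* if $\operatorname{dist}(v-\Omega(x-y),\mathcal A(y))=O(\|x-y\|)$ for all $y\in Y$. The vector $\nabla U_0(x)$ is compatible at $x$. Compatibility is preserved by convex combinations and by adding $O(h(x))$.

Let $v$ be compatible at $x$, and let $s\in S$. Apply Lemma 3.7 at a point $y\in Y$ nearest to $s$. Together with (2.2), this gives

$$\operatorname{dist}\big(v-\Omega(x-s),\mathcal A(s)\big)=O\big(\|x-s\|+h(s)\big).\tag{3.5}$$

Next, any vector $v$ with $\operatorname{dist}(v,\mathcal A(s))=O(h(s))$ satisfies

$$P_sv\in\mathcal A(s),\qquad\|\mathrm dP_s[e]\,v\|=O(\|e\|)\quad(e\in T_sS).\tag{3.6}$$

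Indeed, write $v=w+O(h(s))$ with $w\in\mathcal A(s)$. The first assertion follows from (3.4). For the second, (3.4) handles the term $O(h(s))$. Symmetry of the second fundamental form gives $\mathrm dP_s[e]w=\mathrm dP_s[w]e$. Finally, $\mathrm dP_s[w]=O(1)$ by (3.2), because the entries of $P_s$ are bounded members of $H_S$.

*Step 3: modifying $U_0$.* For $x\in\mathcal T$ and $s=\pi(x)$, put $W(x)=U_0(s)+\omega(x-s)$. Since $x-s$ is normal to $S$,

$$\nabla W(x)=D\pi(x)^\top\nabla U_0(s)+\Omega(x-s).\tag{3.7}$$

The first term lies in $T_sS$, because $D\pi(x)$ vanishes on normal vectors. Differentiating $P_{\pi(x)}(x-\pi(x))=0$ gives

$$D\pi(x)e=P_se+\mathrm dP_s[D\pi(x)e](x-s).$$

By (3.5) at $x=s$, estimate (3.6) applies to $\nabla U_0(s)$. The matrices $\mathrm dP_s[\cdot]$ are symmetric, so we obtain

$$\nabla W(x)=\nabla U_0(s)+\Omega(x-s)+O(h(x)).\tag{3.8}$$

For $y\in Y$, each of $h(x)$, $\|x-s\|$ and $\|s-y\|$ is $O(\|x-y\|)$. By (2.2),

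$$\nabla W(x)-\Omega(x-y)=\nabla U_0(s)-\Omega(s-y)+O(\|x-y\|).$$

Hence $\nabla W(x)$ is compatible at $x$. Moreover, $x-s$ is orthogonal to $\mathcal A(s)$, so (3.5) yields

$$U_0(x)-W(x)=\int_0^1\big\langle\nabla U_0(s+t(x-s))-\Omega(t(x-s)),\,x-s\big\rangle\,dt=O(h(x)^2).$$

Choose a $C^1$ function $\chi:\mathbb R^n\setminus Y\to[0,1]$ with $\|\nabla\chi\|\le C/h$. We require $\chi=1$ where $\operatorname{dist}(\cdot,S)\le ch$ for a small $c>0$, and $\chi=0$ where $\operatorname{dist}(\cdot,S)\ge c_0h/2$. A cutoff of $\operatorname{dist}(\cdot,S)^2/\tilde h^2$ will do, where $\tilde h$ is the regularized distance to $Y$ [18, Chapter VI]. Set

$$U=U_0+\chi\,(W-U_0)\ \text{ on }\mathcal T,\qquad U=U_0\ \text{ elsewhere}.$$

The added term is $O(h^2)$, so its derivative vanishes on $Y$. By (3.8) and the continuity of $\nabla U_0$, its gradient tends to zero at every point of $Y$. Thus $U$ is $C^1$. On $\mathcal T$ we have $\nabla U=(1-\chi)\nabla U_0+\chi\nabla W+O(h)$. Therefore $\nabla U(x)$ is compatible at $x$ for every $x$, which is (3.3) for $y\in Y$.

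*Step 4: the estimate at $s\in S$.* Put $v=\nabla U(x)$ and $\ell=\|x-s\|$, and fix a small $c_1>0$. If $\ell\ge c_1h(s)$, then (3.5) is the required estimate. Suppose that $\ell<c_1h(s)$, so that $v=\nabla W(x)$. By (3.5) and (3.6), $P_s(v-\Omega(x-s))\in\mathcal A(s)$. It remains to show that

$$Q_s(v-\Omega(x-s))=O(\ell).$$

For $\ell=0$ this follows from (3.7). For $\ell>0$, join $s_0=\pi(x)$ to $s_1=s$ by a path $s_t$ in $S$ of length $O(\ell)$, and put $v_t=v-(x-s_t)\log\ell$. By (2.1) and (3.5), $\operatorname{dist}(v_t,\mathcal A(s_t))=O(h(s_t))$. Since $\dot v_t$ is tangent to $S$ at $s_t$, estimate (3.6) gives

$$\frac d{dt}\big(Q_{s_t}v_t\big)=-\mathrm dP_{s_t}[\dot s_t]\,v_t=O(\|\dot s_t\|).$$

By (3.7) and (2.1), $Q_{s_0}v_0=\Omega(x-s_0)-(x-s_0)\log\ell=O(\ell)$. Hence $Q_sv_1=O(\ell)$, and $v_1=v-\Omega(x-s)$. ∎

**Corollary 3.8.** *Under Assumptions 3.1 and 3.2, there is $U\in C^1(\mathbb R^n)$ with $U(x)=\frac12\|x\|^2\log\|x\|+O(\|x\|^2)$ such that, for all $x,z\in\mathbb R^n$, all $i$ and all $g\in\mathcal D_{f_i}(x)$,*

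$$\langle\nabla U(z)-\Omega(z-x),\,g\rangle\ge c\|x\|^q-C-C\|z-x\|\,\|g\|.\tag{3.9}$$

*Proof.* Mark $\mathbb R^n$ by the $\varphi_j$ and the coordinate functions, refining the partitions given by Proposition 2.1. Take $U$ from Theorem 3.6, with $U(0)=0$. Because the coordinates are marked, every $w\in\mathcal A_K(x)$ equals $\Omega(x)+O(\|x\|)$. This applies to $w=\nabla U(x)$, and integration along rays gives the growth of $U$.

By (3.3), $\nabla U(z)-\Omega(z-x)=w+O(\|z-x\|)$ for some $w\in\mathcal A_K(x)$. For large $\|x\|$ and $d\in\mathcal E_j(x)$,

$$\langle w,d\rangle\ge\varphi_j(x)\big(\log\varphi_j(x)-K\big)\ge c\|x\|^q\log\|x\|.$$

This bound passes to convex combinations. Since $\|w\|=O(\|x\|\log\|x\|)$, the error in Assumption 3.2(2) changes the inner product by $o(\|x\|^q\log\|x\|)$. For $x$ in a bounded set, $w$ and $g$ are bounded. ∎

### 3.3 Proof for Theorem 3.4

Write $\Delta_k=x_{k+1}-x_k$ and

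$$R_k=\max\{3,\|x_0\|,\dots,\|x_k\|\},\qquad G_k=\varepsilon_0+\sum_{j=1}^k\|m_j\|^2,\qquad M_k=\max_{j\le k}U(x_j).$$

**From here through Lemma 3.12, we suppose that Assumptions 3.1–3.3 hold and that $R_k\to\infty$.** Then

$$M_k=\tfrac12R_k^2\big(\log R_k+O(1)\big),\qquad\|m_{k+1}\|\le CR_k^\nu,\qquad\eta_k\le\frac{\rho R_k+C}{\sqrt{G_{k+\iota}}}.\tag{3.10}$$

Call $k$ a *record* if $M_{k+1}>M_k$. There are infinitely many records. With $\theta=\beta^{1/3}$ and $0^0=1$, define

$$\ell_k=\max_{j\le k}\theta^{k-j}\|\Delta_j\|,\qquad B_k=\eta_k\ell_k\sum_{j\le k}\theta^{k-j}\|m_{j+1}\|,$$

$$A_k=\tfrac12\eta_k^2\|m_{k+1}\|^2+\eta_k\sum_{j<k}\beta^{k-j}\eta_j\|m_{j+1}\|^2.$$

Note that $A_k\le B_k$ and $\|\Delta_k\|^2\le B_k$. If $\beta=0$, then $\ell_k=\|\Delta_k\|$ and $2A_k=B_k=\|\Delta_k\|^2$.

**Lemma 3.9.** *For all large $k$,*

$$M_{k+1}-M_k\le A_k\log^+\ell_k+CB_k.\tag{3.11}$$

*If in addition $k$ is a record and $\|\Delta_k\|\le R_k/4$, then*

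$$c\,\eta_kR_k^q\le A_k\log^+\ell_k+CB_k.\tag{3.12}$$

*Proof.* Replacing $(m_0,g_0)$ by $(0,m_1/(1-\beta))$ changes nothing else in the run. Inequality (3.9) stays true for the single pair $(x_0,g_0)$ with a larger $C$, because $\nabla U(z)-\Omega(z-x_0)=O(1+\|z-x_0\|)$. So we may assume $m_0=0$.

It suffices to consider a record $k$, for which $\ell_k>0$. Let $z=x_k+t\Delta_k$ with $t\in[0,1]$. For $j\le k$ we have $\|z-x_j\|\le C\theta^{-(k-j)}\ell_k$, and (2.1) gives

$$\Omega(z-x_j)=(z-x_j)\log\ell_k+O\big(\theta^{-2(k-j)}\ell_k\big).$$

When $\beta=0$, only $j=k$ is needed. Apply (3.9) at $(x_j,g_j)$, multiply by $(1-\beta)\beta^{k-j}$, and sum over $j\le k$. Using $(1-\beta)g_j=m_{j+1}-\beta m_j$, we get

$$\begin{aligned}\langle\nabla U(z),m_{k+1}\rangle\ge{}&c\|x_k\|^q-C-C\ell_k\sum_{j\le k}\theta^{k-j}\|m_{j+1}\|\\&+\log\ell_k\sum_{j\le k}\beta^{k-j}\langle z-x_j,\,m_{j+1}-\beta m_j\rangle.\end{aligned}$$

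By summation by parts, the last sum equals

$$\langle z-x_k,m_{k+1}\rangle+\sum_{j<k}\beta^{k-j}\langle\Delta_j,m_{j+1}\rangle=-t\eta_k\|m_{k+1}\|^2-\sum_{j<k}\beta^{k-j}\eta_j\|m_{j+1}\|^2.$$

Multiplying by $-\eta_k$ and integrating in $t$ gives

$$0<M_{k+1}-M_k\le U(x_{k+1})-U(x_k)\le-\eta_k(c\|x_k\|^q-C)+A_k\log\ell_k+CB_k.$$

At a late record, the growth of $U$ forces $\|x_{k+1}\|\ge3R_k/4$. If $\|\Delta_k\|\le R_k/4$, then $\|x_k\|\ge R_k/2$, and the first term on the right is at most $-c\eta_kR_k^q$. This gives both claims. Otherwise that term is at most $C\eta_k\le CR_k^2\le CB_k$, which gives (3.11). ∎

The logarithm in (3.11) is that of the step length, which may be much smaller than the radius. This is why the threshold does not depend on $q$ when $\nu\ge1$. Put

$$\sigma_k=\frac{\|m_{k+1}\|^2}{G_{k+1}}\in[0,1),\qquad\gamma_*=\liminf_{k\to\infty}\frac{\log G_k}{2\log R_k}\in[0,\infty].$$

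Since $\log(G_{k+1}/G_k)=-\log(1-\sigma_k)$, we have $\sum_{j<k}\sigma_j\le\log(G_k/\varepsilon_0)$.

**Proposition 3.10.** *Suppose that $\eta_k\le(\rho+o(1))R_k/\sqrt{G_{k+1}}$. Then*

$$\gamma_*\le2\nu+1-q\quad\text{and}\quad\kappa b\gamma_*\ge1,\qquad\text{where }b=\min\{1,(1+\nu-\gamma_*)_+\}.\tag{3.13}$$

*In particular, $\kappa\Theta\ge1$.*

*Proof.* Suppose that $\gamma_*>\gamma>2\nu+1-q$. Then $\gamma>\nu$ and $\|\Delta_j\|\le CR_j^{1+\nu-\gamma}=o(R_j)$. Hence $R_{j+1}/R_j\to1$. It follows that $\ell_k\le CR_k^{1+\nu-\gamma}$, whatever the sign of the exponent. The right side of (3.12) is then

$$O\big(\eta_kR_k^{2\nu+1-\gamma}\log R_k\big)=o(\eta_kR_k^q).$$

This is impossible at late records, which proves the first inequality.

Next, $\|\Delta_j\|\le CR_j\min\{1,R_j^\nu/\sqrt{G_j}\}$, so $\log^+\ell_k\le(b+o(1))\log R_k$. The sequences $R_k$ and $G_k$ are nondecreasing and $R_k\to\infty$. Hence both $\eta_j\|m_{j+1}\|$ and $\eta_k\|m_{j+1}\|$ are at most $(\rho+o(1))R_k\sqrt{\sigma_j}$, uniformly in $j\le k$. With the Cauchy–Schwarz inequality, this gives

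$$2A_k\le(\rho^2+o(1))R_k^2\Big(\sigma_k+2\sum_{j<k}\beta^{k-j}\sigma_j\Big),\qquad B_k\le CR_k^2\sum_{j\le k}\theta^{k-j}\sigma_j.$$

Dividing (3.11) by $M_k$, we find

$$\log\frac{M_{k+1}}{M_k}\le b\rho^2\Big(\sigma_k+2\sum_{j<k}\beta^{k-j}\sigma_j\Big)+o(1)\sum_{j\le k}\theta^{k-j}\sigma_j.$$

Sum over $k$, and note that $\rho^2\big(1+\frac{2\beta}{1-\beta}\big)=\kappa$. For every $\epsilon>0$ and all large $k$,

$$2\log R_k\le\log M_k\le(b\kappa+\epsilon)\log(G_k/\varepsilon_0)+C_\epsilon.$$

This proves $\kappa b\gamma_*\ge1$. Finally, $b\gamma_*\le\Theta$. For $\gamma_*\le\nu$ this follows from $\nu\le\Theta$, and otherwise from (3.1). ∎

For $\iota=1$, the hypothesis of Proposition 3.10 is part of (3.10). The next lemma supplies it for $\iota=0$.

**Lemma 3.11.** *Let $\iota=0$. If $\nu=0$, or if $\nu\le1$ and $\kappa<1$, then $G_{k+1}/G_k\to1$.*

*Proof.* If $\nu=0$, the increments of $G_k$ are bounded, and the claim holds whether or not $G_k$ is bounded.

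In the other case, put $\kappa_0=(1+\beta)/(1-\beta)$ and $\bar\eta_k=\max_{j<k}\eta_j$. Then

$$\sum_{j<k}A_j\le\tfrac12\kappa_0\bar\eta_k^2G_k,\qquad\sum_{j<k}B_j\le C\bar\eta_k^2G_k,\qquad\max_{j<k}\ell_j\le2R_k.$$

Summing (3.11) gives $R_k^2\le(\kappa_0+o(1))\bar\eta_k^2G_k$. By (3.10), $\eta_k^2\le(\kappa+o(1))\bar\eta_k^2$. Since $\kappa<1$, the sequence $\{\eta_k\}$ is bounded, and therefore $G_k\to\infty$.

Let $\eta_\infty=\limsup_k\eta_k$ and fix $\bar\eta>\eta_\infty$. Only finitely many stepsizes exceed $\bar\eta$, and the terms of $\sum_jA_j$ that involve them have a finite sum. The same summation therefore gives $R_k^2\le(\kappa_0\bar\eta^2+o(1))G_k$. Letting $\bar\eta\downarrow\eta_\infty$, we get $\eta_\infty^2\le\kappa\eta_\infty^2$. So $\eta_\infty=0$ and $R_k^2=o(G_k)$. As $\nu\le1$, this implies $\|m_{k+1}\|^2=o(G_k)$. ∎

Case (c) lies exactly on the threshold, so it needs the lower-order terms.

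**Lemma 3.12.** *In case (c) of Theorem 3.4, we have $\gamma_*>\nu$.*

*Proof.* All indices below are large. Put $L_k=\log M_k$, so that $L_k\ge2\log R_k$. Put also $t_k=\min\{\log(1/\sigma_k),2\log R_k\}$. Since $\ell_k\le(\rho R_k+C)\sqrt{\sigma_k}$, we have $\log^+\ell_k\le\log R_k-t_k/2+C$. From (3.10), (3.11) and $\rho^2\nu=1$, there is a constant $C_1$ such that

$$\nu(L_{k+1}-L_k)\le\sigma_k(1-\delta_k),\qquad\delta_k:=\frac{t_k-C_1}{2\log R_k}.$$

Let $F_k=\log G_k-\nu L_k$. Using $-\log(1-\sigma)\ge\sigma+\sigma^2/2$, we obtain

$$F_{k+1}-F_k\ge\sigma_k(\delta_k+\sigma_k/2).$$

Either $t_k\ge C_1+1$ or $\sigma_k\ge e^{-C_1-1}$. In both cases $\delta_k+\sigma_k/2\ge1/L_k$. Also $L_{k+1}-L_k\le2\sigma_k$. Hence $F_{k+1}-F_k\ge\frac12\log(L_{k+1}/L_k)$, and so $F_k\to\infty$.

Next, $\sigma_k\le CR_k^{2\nu}/G_k=Ce^{-F_k}(R_k^2/M_k)^\nu$, and $R_k^2/M_k\to0$. Thus $\log(1/\sigma_k)\ge F_k+C_1$, which gives $\delta_k\ge\min\{F_k/L_k,\frac12\}$.

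Fix a large $k_0$ and put $\epsilon=\min\{F_{k_0}/L_{k_0},\frac12\}>0$. If $k\ge k_0$ and $F_k\ge\epsilon L_k$, then $\delta_k\ge\epsilon$. Since $\nu\ge1$, it follows that

$$F_{k+1}-F_k\ge\epsilon\sigma_k\ge\epsilon(L_{k+1}-L_k).$$

By induction, $F_k\ge\epsilon L_k$ for all $k\ge k_0$. Hence $\gamma_*\ge\nu+\epsilon$. ∎

It remains to pass from boundedness to stationarity. For $\iota=0$ this is [8, Theorem 3.3]. We include a short argument that covers both values of $\iota$.

**Proposition 3.13.** *Suppose that Assumptions 3.1 and 3.3(1) hold, that $\{x_k\}$ is bounded, and that $\{\mu_k\}$ and $\{\tau_k\}$ are positive, nondecreasing and bounded. Then every cluster point $x$ satisfies $0\in\mathcal D_f(x)$, and $\{f(x_k)\}$ converges.*

*Proof.* The sequences $g_k$, $m_k$ and $\eta_k$ are bounded, and $\eta_k\ge c/\sqrt{k+1}$. As a product of bounded monotone sequences, $\eta_k$ has bounded variation. If $\sum\tau_k\|m_k\|^2<\infty$, then $m_k\to0$ and $g_k\to0$. Otherwise $\eta_k\to0$. In both cases $\Delta_k\to0$.

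Let $d_j$ be the average of the $g_k$ over epoch $j$. By reshuffling and closedness of the graphs, every cluster point of $(x_{jN},d_j)$ lies in $\operatorname{graph}\mathcal D_f$.

If $g_k\to0$, all cluster points of $\{x_k\}$ are therefore stationary. The cluster values of $f(x_k)$ form an interval of critical values, which is a single point by Assumption 3.1(2).

If $\eta_k\to0$, write $x_{(j+1)N}=x_{jN}-N\eta_{jN}d_j+\xi_j$, where

$$\xi_j=\sum_{k=jN}^{(j+1)N-1}\Big[(\eta_{jN}-\eta_k)g_k+\frac\beta{1-\beta}\,\eta_k(m_{k+1}-m_k)\Big].$$

The series $\sum\xi_j$ converges, by bounded variation and summation by parts. Proposition 2.4 applies to $\{x_{jN}\}$. Since $\Delta_k\to0$, its conclusion extends to the whole sequence. ∎

**Proof for Theorem 3.4.** Suppose that $R_k\to\infty$. In cases (a) and (b) we have $\kappa\Theta<1$, because $\Theta\le1$ when $\nu\le1$. This contradicts Proposition 3.10, which applies by (3.10) or by Lemma 3.11.

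In case (c), Lemma 3.12 gives $\gamma_*>\nu\ge1$, and $\gamma_*$ is finite by (3.13). Then

$$\gamma_*(1+\nu-\gamma_*)=\nu-(\gamma_*-\nu)(\gamma_*-1)<\nu.$$

So $\kappa b\gamma_*<1$, contrary to (3.13).

Thus $\{x_k\}$ is bounded in all three cases. By Assumption 3.3, so are $\{\mu_k\}$ and $\{\tau_k\}$, and Proposition 3.13 finishes the proof. ∎

### 3.4 Remarks on sharpness

**Theorem 3.14.** *Let $\mu_k=\rho r_k$ and $\tau_k=1$, and let $\nu>0$ be rational. Suppose that $\kappa\nu>1$, or that $\iota=0$ and $\nu>1$. For every $\varepsilon_0,r_\epsilon>0$ and $x_0,m_0\in\mathbb R^2$, there is a semialgebraic $C^2$ function $f$ on $\mathbb R^2$ with the following properties. With $N=1$ and $\mathcal D_f=\{\nabla f\}$, it satisfies Assumptions 3.1 and 3.2 with $q=\nu+1$, and the iterates of (LFSGD) tend to infinity geometrically.*

*Proof.* Translate so that $x_0=0$. For $\Lambda>1$, put $s=\rho\Lambda^{-\iota\nu}\sqrt{\Lambda^{2\nu}-1}$ and $\beta'=\beta\Lambda^{-1-\nu}$. We choose $\Lambda$ so that

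$$\Lambda-1<s<\Lambda+1,\qquad(1+\beta')s^2>(1-\beta')(\Lambda^2-1).\tag{3.14}$$

If $\kappa\nu>1$, any $\Lambda$ close enough to $1$ works, because $s^2/(\Lambda^2-1)\to\rho^2\nu$. If $\iota=0$ and $\nu>1$, then $s/\Lambda$ tends to $0$ as $\Lambda\downarrow1$ and to $\infty$ as $\Lambda\to\infty$, and we take $\Lambda$ with $s=\Lambda$. By (3.14), there is $\alpha\in(0,\pi/2)$ with $s^2=\Lambda^2+1-2\Lambda\cos2\alpha$.

*The orbit.* We prescribe the momenta and then set $g_k=(m_{k+1}-\beta m_k)/(1-\beta)$. First take $m_1=\dots=m_{k_0}=-(\cos\alpha,\sin\alpha)$. The iterates move along a ray with steps at least $\rho r_\epsilon/\sqrt{\varepsilon_0+k+1}$. So we can choose $k_0$ with $\|x_{k_0}\|\ge r_\epsilon$. For $k\ge k_0$, we arrange that

$$x_k=\|x_{k_0}\|\,\Lambda^{k-k_0}\big(\cos\alpha,\ (-1)^{k-k_0}\sin\alpha\big).$$

To do so, take $m_{k+1}$ opposite to the desired step, with $\|m_{k+1}\|^2=(\Lambda^{2\nu}-1)G_k$. Then $G_{k+1}=\Lambda^{2\nu}G_k$ and $r_k=\|x_k\|$. The resulting step has length $s\|x_k\|$, as required.

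For $k>k_0$ we have $\eta_k/\eta_{k-1}=\Lambda^{1-\nu}$, and so

$$\begin{aligned}(1-\beta)\eta_k\langle g_k,x_k\rangle&=-\langle\Delta_k,x_k\rangle+\beta\Lambda^{1-\nu}\langle\Delta_{k-1},x_k\rangle\\&=\tfrac12\|x_k\|^2\big[(1+\beta')s^2-(1-\beta')(\Lambda^2-1)\big]>0.\end{aligned}$$

Also, $g_{k+1}$ is $\Lambda^\nu$ times the reflection of $g_k$ in the first axis.

*The function.* In polar coordinates $(r,\phi)$, let $F=r^{\nu+1}\Phi(\sin^2\phi)$, where $\Phi$ is an everywhere positive quadratic polynomial. At the point $\sin^2\alpha$, such a polynomial can have any positive value and any derivative. Since $g_{k_0+1}$ has a positive radial component, we can arrange $\nabla F(x_{k_0+1})=g_{k_0+1}$. Homogeneity and symmetry then give $\nabla F(x_k)=g_k$ for all $k>k_0$.

Multiply $F$ by a semialgebraic $C^2$ cutoff that vanishes near $0$ and equals $1$ for $r\ge\|x_1\|$. For each $k\le k_0$, add a term

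$$\langle v_k,x-x_k\rangle\big(1-\|x-x_k\|^2/\delta^2\big)_+^3,$$

with $\delta$ small and $v_k$ chosen to make the gradient at $x_k$ equal to $g_k$. The resulting function has all the stated properties. ∎

**Remark 3.15.** Coercivity of the components cannot be replaced by coercivity of their average. Write $x=(a,b)$, let $\operatorname{clip}$ be the projection onto $[-1,1]$, and put

$$f=\tfrac12\max\{|a|,|b|\},\qquad\psi=a\operatorname{clip}(a^2b)-b,\qquad f_1=f+\psi,\qquad f_2=f-\psi.$$

In the region $a>|b|$, we have $\nabla f_1=(-\frac12,-1)$ where $a^2b<-1$, and $\nabla f_2=(-\frac12,1)$ where $a^2b>1$. Take $\beta=0$, $\tau_k=1$, the cyclic order, and any constant $\mu_k=\mu$. Assumption 3.3 then holds with every $\rho>0$. Define

$$\eta_k=\frac{\mu}{\sqrt{\varepsilon_0+5(k+\iota)/4}},\qquad a_k=a_0+\tfrac12\sum_{j<k}\eta_j,\qquad b_k=-\sum_{j\ge k}(-1)^j\eta_j.$$

The sequence $\eta_k$ is decreasing and convex, so $\eta_k/2\le(-1)^{k+1}b_k\le\eta_k$. Since $a_k-a_0$ grows like $\sqrt k$, a large $a_0$ gives $a_k>|b_k|$ and $a_k^2|b_k|>1$ for all $k$. Hence $(a_k,b_k)$ is an unbounded run of (LFSGD).

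## 4 Applications

Fix $\varepsilon_0,r_\epsilon>0$. Let $\mathcal C_\nu$ be the class of problems, in any dimension, that satisfy Assumptions 3.1 and 3.2 with the exponent $\nu$ and some $q$. We say that a method *converges on $\mathcal C_\nu$* if the conclusion of Theorem 3.4 holds for every problem in this class, every initialization and every reshuffling.

### 4.1 Convergence guarantees for DoG and DoWG

Both methods iterate $x_{k+1}=x_k-\eta_kg_k$, with

$$\eta_k^{\rm DoG}=\frac{\rho\,r_k}{\sqrt{\varepsilon_0+\sum_{j\le k}\|g_j\|^2}},\qquad\eta_k^{\rm DoWG}=\frac{\rho\,r_k^2}{\sqrt{\varepsilon_0+\sum_{j\le k}r_j^2\|g_j\|^2}}.$$

**Theorem 4.1.**

1. *For $\nu\ge1$, DoG converges on $\mathcal C_\nu$ if and only if $\rho^2\nu\le1$.*
2. *For $\nu\ge0$, DoWG converges on $\mathcal C_\nu$ if and only if $\rho^2(\nu+1)\le1$.*

*Proof.* Part 1 follows from cases (a) and (c) of Theorem 3.4 and from Theorem 3.14. If $\nu$ is irrational, apply the latter with a slightly smaller rational exponent.

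For DoWG, let $\rho^2(\nu+1)\le1$ and suppose that $R_k\to\infty$. The only bound on $\eta_k$ used in Lemma 3.9 is $\eta_k=O(R_k^2)$, so that lemma still holds. Put $\tilde m_{k+1}=r_kg_k$ and $\tilde\eta_k=\eta_k/r_k$, and form $G_k$ from the $\tilde m_j$. The quantities $\ell_k$, $A_k$ and $B_k$ are unchanged, since they depend only on $\Delta_k$.

As $r_k=R_k+O(1)$, relations (3.10)–(3.12) hold for $\tilde m$ and $\tilde\eta$, with $\iota=1$ and exponents $(\nu+1,q+1)$. Proposition 3.10 and Lemma 3.12 use only these relations, so they give a contradiction as before. Proposition 3.13 then applies with $\mu_k=\rho r_k^2$ and $\tau_{k+1}=r_k^2$.

Conversely, let $\rho^2(\nu+1)>1$, and choose a rational $\nu'\in[0,\nu]$ with $\rho^2(\nu'+1)>1$. Build the DoG orbit of Theorem 3.14 with the exponent $\nu'+1$, and divide its $k$th gradient by $r_k$. This gives a DoWG orbit whose gradients eventually have positive radial components and scale by $\Lambda^{\nu'}$. The same construction of the function, now with degree $\nu'+1$, realizes it. ∎

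In particular, the default choice $\rho=1$ allows exactly linear growth of the subgradients for DoG, and exactly bounded subgradients for DoWG.

### 4.2 Learning-rate-free momentum SGD

**Theorem 4.2.** *Consider (LFSGD) with $\tau_k=1$.*

1. *LFM, which has $\iota=0$ and $\mu_k=\rho r_k$, converges on $\mathcal C_1$ if $\kappa<1$, and does not if $\kappa>1$. For $\nu>1$, it converges on $\mathcal C_\nu$ for no $\rho>0$. On problems with $\nu=0$ and $q=1$, it converges for all $\rho$ and $\beta$.*
2. *With $\iota=1$, $\mu_k=\rho r_k$ and $\nu\ge1$, the method converges on $\mathcal C_\nu$ if $\kappa\nu<1$, and does not if $\kappa\nu>1$.*
3. *With $\iota=1$ and $\mu_k=\rho r_k/\log(er_k/r_\epsilon)$, the method converges on every $\mathcal C_\nu$, for all $\rho>0$ and $\beta\in[0,1)$.*

*Proof.* Parts 1 and 2 combine Theorems 3.4 and 3.14. Note that $\Theta=0$ when $\nu=0$ and $q=1$. In part 3, the function $t/\log(et/r_\epsilon)$ is nondecreasing for $t\ge r_\epsilon$ and is $o(t)$. So Assumption 3.3(3) holds with an arbitrarily small slope, and Theorem 3.4(a) applies. ∎

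The values $\rho=1$ and $\beta=0.9$ recommended in [8] give $\kappa=19$. By Theorem 3.14 with $\nu=1$, LFM with these values diverges on some coercive semialgebraic function of two variables whose gradient is globally Lipschitz. So the boundedness hypothesis of [8] cannot be dropped without a further condition.

### 4.3 ReLU networks with weight decay

**Proposition 4.3.** *Let $f_i$ be the loss of a feedforward ReLU network with $L$ affine layers on the $i$th sample, plus $\frac\lambda2\|x\|^2$ with $\lambda>0$. Let $\mathcal D_{f_i}$ be the conservative field given by backpropagation. The problem belongs to $\mathcal C_{2L-1}$ for the squared loss, and to $\mathcal C_{\max\{1,L-1\}}$ for the cross-entropy loss.*

*Proof.* Assumption 3.1 follows from Proposition 2.1 and the o-minimality of the real exponential field [20]. The outputs of the network are $O(\|x\|^L)$. Their backpropagation Jacobians are semialgebraic and $O(\|x\|^{L-1})$. This gives the stated exponents. For the squared loss, take $\varphi_j=f_j$ and $q=2$.

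For cross-entropy, let $\psi_l$ be the $l$th logit minus the logit of the correct class. Then $g=\lambda x+\sum_lp_ld_l$, where $d_l$ belongs to a semialgebraic conservative field of $\psi_l$, and $p$ is a probability vector with $p_l\le e^{\psi_l}$. As the functions $\varphi_j$, take

$$\tfrac\lambda2\|x\|^2\qquad\text{and}\qquad\tfrac\lambda2\|x\|^2+\max\{\psi_l,-\|x\|\},$$

over all samples and classes, with their chain-rule fields. Replace $d_l$ by $0$ whenever $\psi_l\le-\|x\|$. This changes $g$ by $O(\|x\|^{L-1}e^{-\|x\|})$ and produces an element of $\operatorname{conv}\bigcup_j\mathcal E_j(x)$. So Assumption 3.2 holds with $q=2$. ∎

For cross-entropy and $L\ge2$, DoG therefore converges whenever $\rho\le(L-1)^{-1/2}$, for all data, widths, weight decay parameters and initial points. For two layers this includes the default $\rho=1$.

## 5 Conclusion

For finite sums of coercive subanalytic functions, boundedness of learning-rate-free momentum SGD follows from an explicit inequality between the scaling parameter, the momentum parameter and the growth of the subgradients. The convergence theorem of Hu, Xiao, Liu and Toh then holds without a hypothesis on the trajectory. The thresholds are sharp for $\nu\ge1$, and for DoG and DoWG the equality case is settled as well. We have not settled the equality case with $\beta>0$, and for $\nu<1$ we do not claim that the conditions of Theorem 3.4 are always optimal.
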